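# A DIMENSION-FREE RELAXATION METHOD FOR WELL-CONDITIONED NONCONVEX CONIC INEQUALITIES AND ITS COMPLEXITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a 1-Lipschitz map on the Euclidean space $\mathbb R^n$, and suppose that the conic inequality $f(x)\le_K0$ has a global error bound whose constant $\kappa$ persists under perturbations of the right-hand side. We assume neither convexity nor regularity of the equation $f(x)=0$. We prove that, if $\kappa\le1+c/\ln^2n$, a randomized relaxation method converges linearly at a rate independent of $n$, $K$ and $f$. For all $\kappa$ below an absolute constant $\kappa_0>1$, it halves the residual within $O(\exp(Cne^{-c/\sqrt{\kappa-1}}))$ evaluations. For piecewise linear maps into $\mathbb R^m$ with arbitrarily many pieces, $m\le n/2$ and $K\ne\mathbb R^m$, this is optimal among randomized local algorithms, apart from the values of the absolute constants. The threshold of tractability is therefore $\kappa=1+\Theta(1/\ln^2n)$. For one piecewise linear inequality, the deterministic complexity is $\kappa^n$ up to polynomial factors.

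**Keywords.** Conic inequality; Global error bound; Oracle complexity; Piecewise linearity; Relaxation method.

## 1. Introduction

Let $Y$ be a normed space, $K\subset Y$ a closed convex cone, and $f$ a map from the Euclidean space $\mathbb R^n$ to $Y$. We study the conic inequality

$$f(x)\le_K0,\tag{CIE}$$

which means $f(x)\in-K$. Its solution set is $S(f,K):=f^{-1}(-K)$ and its residual is $\varphi(x):=d(f(x),-K)$.

For consistent finite linear systems, Hoffman [1] bounded $d(x,S(f,K))$ by a multiple of $\varphi(x)$. Luo and Tseng [2] determined when the multiple stays bounded under small changes of the data, and Zheng and Ng [3] treated linear systems in Banach spaces. In 2022, Yang and Zheng obtained stable bounds without convexity.

**Theorem 1.1** ([4, Theorem 3.1]). *Let $Y$ be a Banach space and let $f$ be piecewise linear, with linear parts $T_i$ on polyhedra $P_i$. Suppose that each $P_i$ has a recession direction $h_i$ such that $\|h_i\|\le1$ and $-K$ contains the ball with center $T_ih_i$ and radius $\gamma>0$. Then, for every $b\in Y$ and every linear $T$ with $\|T\|<\gamma$,*
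$$d(x,S(f+T-b,K))\le\frac{d(f(x)+Tx-b,-K)}{\gamma-\|T\|}\quad\forall x\in\mathbb R^n.$$

Other nonlocal error bounds for piecewise affine systems are given in [5]. We start from the case $T=0$ of the above conclusion. We scale $f$ to be 1-Lipschitz and assume that, for some $\delta\in(0,+\infty]$,

$$d(x,S(f-b,K))\le\kappa\,d(f(x)-b,-K)\quad\forall x\in\mathbb R^n,\ \forall b\in Y\text{ with }\|b\|<\delta.\tag{1.1}$$

With this scaling, $\kappa$ is a condition number. A main reason for studying it is that, when $\varphi$ is convex, the relaxation method of Agmon [6] and Polyak [7] converges linearly at a rate depending on $\kappa$ alone. This paper asks when a stable error bound also makes a nonconvex system solvable.

The known convergence results do not answer the question. Linear rates hold under weak convexity [8], but a real piecewise linear function is weakly convex only if it is convex. Gradient sampling [9] and the dimension-free method of [10] find approximately stationary points, which need not be close to solutions (Example 2.1). In the other direction, Kornowski, Padmanabhan and Shamir [11] proved an exponential lower bound for 1-Lipschitz functions all of whose $\frac1{100}$-stationary points are global minimizers. This corresponds to a large fixed value of $\kappa$.

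Our main result, Theorem 3.1, concerns the relaxation step

$$x\ \longmapsto\ x-\frac{\varphi(x)}5\,\nabla\varphi\Big(x+\frac{\varphi(x)}{200}\,\zeta\Big),\tag{1.2}$$

where $\zeta$ is uniformly distributed in the unit ball. The step is accepted only if it lowers the residual. Suppose that (1.1) holds with $1<\kappa\le\kappa_0$, an absolute constant, and that the initial residual is below $\delta/2$. We prove that each step multiplies the expected residual by at most

$$1-c\exp\big(-80\,n\,e^{-c/\sqrt{\kappa-1}}\big).$$

This is an absolute constant less than 1 when $\kappa-1$ is at most a small multiple of $1/\ln^2n$. The result holds for every cone and every Lipschitz map satisfying (1.1).

We then show that the bound has the right form. For piecewise linear maps into $\mathbb R^m$ with arbitrarily many pieces, $m\le n/2$, $K\neq\mathbb R^m$ and $1<\kappa\le2$, the randomized query complexity of halving the residual is $\exp(ne^{-\Theta(1/\sqrt{\kappa-1})})$, in the precise sense of Corollary 4.1. For one piecewise linear inequality, the deterministic complexity is $\kappa^n$ up to polynomial factors (Theorem 5.1). For example, at $\kappa=1+1/\ln^3n$ and large $n$, a bounded number of randomized queries halves the residual, whereas deterministic algorithms need $\exp(\Omega(n/\ln^3n))$ queries.

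The difficulty in Theorem 3.1 is that an inequality provides directions of descent but none of ascent. Neighboring points can have opposite descent directions, and $\varphi$ need not be close to an affine function on a ball. Our main tool, Lemma 3.2, shows that such conflicts are rare. The logarithm of the number of essentially different descent directions near a typical point decreases geometrically as the neighborhood shrinks.

The proof of that lemma combines Minty's injectivity argument for monotone maps [12], the exponential shifts of Miller, Peng and Xu [13], and Maurey's sampling argument [14]. The randomized lower bound uses slowly turning rotations, as in John [15], and the chain technique of oracle complexity (cf. [16]). The deterministic lower bound uses the resisting oracle of [17]. Exponential deterministic lower bounds for a different task, finding Goldstein stationary points, appear in [18]; see also [19].

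## 2. Preliminaries

We write $B$ for the closed unit ball of $\mathbb R^n$ and $|A|$ for Lebesgue measure. We put $A^\rho:=\{x:d(x,A)<\rho\}$ and $d(x,\emptyset):=+\infty$. The letters $c$ and $C$, and the constants implied by $O(\cdot)$, are positive and absolute. A map is *piecewise linear* if finitely many convex polyhedra cover its domain and it is affine on each of them.

For a closed convex cone $K$ in the Euclidean space $\mathbb R^m$, let $\mathscr P(n,K,\kappa)$ be the family of 1-Lipschitz piecewise linear maps $f:\mathbb R^n\to\mathbb R^m$ satisfying (1.1) with $\delta=+\infty$.

These maps are also stable under linear perturbations, by the Lyusternik–Graves iteration. Indeed, let $\kappa\|T\|<1$, put $x_0=x$, and let $x_{j+1}$ be a point nearest to $x_j$ that solves $f(\cdot)\le_Kb-Tx_j$. Then $\|x_{j+1}-x_j\|\le\kappa\|T\|\,\|x_j-x_{j-1}\|$ for $j\geq1$. Passing to the limit gives
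$$d(x,S(f+T-b,K))\le\frac{\kappa}{1-\kappa\|T\|}\,d(f(x)+Tx-b,-K).$$

A *local algorithm* knows $n$, $K$ and $\kappa$ and chooses query points adaptively. Each query returns the germ of $f$ at the chosen point, so two maps that agree near the point give the same answer. Computation between queries is free. Let $\mathsf R(n,K,\kappa)$ be the least number of queries with which a randomized local algorithm, for every $f\in\mathscr P(n,K,\kappa)$, outputs with probability at least $2/3$ a point $x$ such that $\varphi(x)\le\varphi(0)/2$. Let $\mathsf D(n,K,\kappa)$ be the corresponding number for deterministic algorithms.

**Proposition 2.1.** *For $n\ge2$ and $\kappa>1$, $\mathsf R(n,K,\kappa)\le\mathsf D(n,K,\kappa)\le Cn^{7/2}\kappa^n$.*

*Proof.* A ball of radius $R>1$ can be covered by at most $Cn^{5/2}R^n$ unit balls (Rogers [20] for $n\ge9$; a volume comparison suffices for $n<9$). The ball $x+\kappa\varphi(x)B$ contains a solution, and it can be covered by $4Cn^{5/2}\kappa^n$ balls of radius $(1-1/n)\varphi(x)$. One of their centers has residual at most $(1-1/n)\varphi(x)$. Repeating this $n$ times halves the residual. □

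The next lemma isolates the only consequence of (1.1) that Section 3 uses.

**Lemma 2.1.** *Let $f:\mathbb R^n\to Y$ be 1-Lipschitz and satisfy (1.1). Then $\varphi$ is 1-Lipschitz and*
$$0<t\le\varphi(y)<\delta\ \Longrightarrow\ \exists\,y'\in y+\kappa tB\text{ with }\varphi(y')=\varphi(y)-t.\tag{2.1}$$

*Proof.* The first assertion is clear. Take $z\in f(y)+K$ with $\|z\|<\delta$, and put $b:=(1-t/\|z\|)z$. Then $d(f(y)-b,-K)\le\|z-b\|=t$. Hence $S(f-b,K)$ contains a point $y'\in y+\kappa tB$, and $\varphi(y')\le\|b\|=\|z\|-t$. Letting $\|z\|\to\varphi(y)$ and using compactness, we obtain $y'\in y+\kappa tB$ with $\varphi(y')\le\varphi(y)-t$. Equality holds at some point of the segment $[y,y']$. □

We say that a continuous $F:\mathbb R^n\to\mathbb R$ *descends at rate* $\mu>0$ if for each $x$ there is a unit vector $h$ with $\limsup_{t\downarrow0}(F(x+th)-F(x))/t\le-\mu$.

**Lemma 2.2.** *If $F$ descends at rate $\mu$, then $d(x,\{F\le b\})\le(F(x)-b)^+/\mu$ for all $x$ and $b$. If $-F$ also does, then $d(x,F^{-1}(b))\le|F(x)-b|/\mu$.*

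*Proof.* For $0<\mu'<\mu$, let $y$ minimize $(F-b)^++\mu'\|\cdot-x\|$. The descent property forces $F(y)\le b$, and comparison with $x$ gives $\mu'\|y-x\|\le(F(x)-b)^+$. Let $\mu'\to\mu$. The second assertion follows from the first and the intermediate value theorem. □

**Example 2.1.** A minimum of finitely many functions that descend at rate $\mu$ descends at rate $\mu$. Thus $f(x)=1-\|x\|_\infty$ belongs to $\mathscr P(n,\mathbb R_+,1)$. However, the equation $f(x)=b$ has no solution for $b>1$. Moreover, the origin has residual 1 and is Clarke stationary, and $\nabla f$ has mean zero on every ball centered there.

## 3. Tractable Case

In the next three lemmas, $k$ is a power of 2 that exceeds a sufficiently large absolute constant, and
$$\alpha:=k^{-2},\qquad\kappa:=\sqrt{1+\alpha^2}.$$
The function $\varphi:\mathbb R^n\to[0,+\infty)$ is 1-Lipschitz, satisfies (2.1) with $\delta=3$, and has $\varphi(0)=2$. We put $E:=rB$, where $\frac1{200}\le r\le\frac1{100}$. A *scale* is a number $2^{-i}$ with $0\le i\le i_0$, where $i_0$ is large enough to include the finitely many scales used below.

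**Lemma 3.1.** *There are Borel maps $u_t:E\to\kappa B$, one for each scale $t$, such that for all $y,y'\in E$,*
$$\varphi(y+tu_t(y))=\varphi(y)-t,\tag{3.1}$$
$$\|u_t(y)-u_{2t}(y)\|\le\alpha\quad(t\le1/2),\tag{3.2}$$
$$\langle y-y',u_t(y)-u_t(y')\rangle\ge-\alpha^2t-\|y-y'\|^2/t.\tag{3.3}$$

*Proof.* Fix $y$. At the smallest scale, (2.1) gives $u_t\in\kappa B$ satisfying (3.1). Suppose that $u_t$ has been chosen and $t\le1/2$. Applying (2.1) at $y+tu_t$ gives $u'\in\kappa B$ with $\varphi(y+tu_t+tu')=\varphi(y)-2t$. Put $u_{2t}:=(u_t+u')/2$. Since $\varphi$ is 1-Lipschitz, $\|u_{2t}\|\ge1$. Therefore
$$\|u_t-u_{2t}\|^2=\tfrac12\|u_t\|^2+\tfrac12\|u'\|^2-\|u_{2t}\|^2\le\alpha^2.$$
The tuples $(y,(u_t)_t)$ satisfying (3.1) and (3.2) form a compact set. Choosing the lexicographically least tuple over each $y$ gives Borel maps.

Let $z=y-y'$, $u=u_t(y)$ and $u'=u_t(y')$. By (3.1),
$$\varphi(y')\le\varphi(y)-t+\|tu+z\|,\qquad\varphi(y)\le\varphi(y')-t+\|tu'-z\|.$$
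Hence $2t\le\|tu+z\|+\|tu'-z\|$, and so
$$2t^2\le\|tu+z\|^2+\|tu'-z\|^2\le2\kappa^2t^2+2t\langle z,u-u'\rangle+2\|z\|^2.$$
This is (3.3). □

An *atlas of type* $(t,\Delta,H)$ is a finite family of pairs $(A_i,v_i)_{i\in I}$, with nonempty Borel sets $A_i\subset E$ and vectors $v_i\in2B$, such that
$$\|u_t(y)-v_i\|\le\Delta\quad\forall y\in A_i,\qquad\sum_{i\in I}\big|A_i^{k^3t}\big|\le e^H|E|.\tag{3.4}$$
The sets may overlap, and their union is called the *domain*. Put $I(y):=\{i:d(y,A_i)<k^3t\}$. The second condition in (3.4) says that
$$\int\#I(y)\,dy\le e^H|E|.\tag{3.5}$$
So, on average, at most $e^H$ of the vectors are in use near a point. The following lemma divides $H$ by $k^{1/4}$ at a small cost in accuracy.

**Lemma 3.2.** *Suppose that there is an atlas of type $(t,\Delta,H)$ with domain $A$ and $\Delta\le1/2$. Let*
$$\max\{40,\ k^{-1/4}H,\ 800nt\}\le H'\le H.$$
*Then there is an atlas of type $(k^{-8}t,\Delta',H')$, where $\Delta'=\sqrt{\Delta^2+\alpha}+8\alpha\log_2k$, whose domain $A'\subset A$ satisfies $|A\setminus A'|\le2e^{-H'/4}|E|$.*

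*Proof.* Write $u=u_t$ and set
$$\rho:=k^3t,\qquad s:=k^{-3/2}t,\qquad\rho':=k^{-5}t,\qquad\varepsilon:=50k^{-5/2}.$$
Call $y\in A$ *good* if $\#I(y)\le e^{2H}$. By (3.5), the other points of $A$ have total measure at most $e^{-H}|E|$.

For a probability vector $\mu$ on $I$, define
$$v_\mu:=\sum_i\mu_iv_i,\qquad Q_y(\mu):=\|u(y)-v_\mu\|^2+\frac{2k}\rho\sum_i\mu_i\,d(y,A_i).$$
A *word* is a sequence $w$ of elements of $I$ whose length $\ell(w)$ is either 1 or $k$. We define $v_w$ and $Q_y(w)$ by taking for $\mu$ the empirical distribution of the letters of $w$.

In a *trial*, we draw independent exponential variables $\xi_w$ of rate $\lambda:=3H/\alpha$, one for each word, and put
$$S_y(w):=Q_y(w)+\big(\alpha\ell(w)-\xi_w\big)^+.$$
We say that $w$ *wins at* $y$ if $S_y(w')\ge S_y(w)+\varepsilon$ for all words $w'\ne w$. Let $W_w$ be the set of good points at which $w$ wins.

*Step 1: a winner is accurate.* Let $y\in W_w$, and choose $i$ with $y\in A_i$. Comparison with the one-letter word $i$ gives
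$$\|u(y)-v_w\|^2\le Q_y(w)\le\Delta^2+\alpha.\tag{3.6}$$

Next let $\mu$ be any probability vector on $I$, and draw $k$ letters independently from $\mu$. The expected value of $Q_y$ at the resulting word is at most $Q_y(\mu)+4/k$. Since $\alpha k=1/k$, some word has $S_y\le Q_y(\mu)+5/k$. It follows that $Q_y(w)\le Q_y(\mu)+5/k$.

For any word $w'$, take $\mu$ to be the average of the empirical distributions of $w$ and $w'$. Then $Q_y(\mu)=\frac12Q_y(w)+\frac12Q_y(w')-\frac14\|v_w-v_{w'}\|^2$, and hence
$$Q_y(w')-Q_y(w)\ge\tfrac12\|v_w-v_{w'}\|^2-10/k.\tag{3.7}$$

*Step 2: in each trial the sets $W_w^{\rho'}+sv_w$ are pairwise disjoint.* Suppose not. Then there are $w\ne w'$, $y\in W_w$ and $y'\in W_{w'}$ such that, with $a:=v_w-v_{w'}$,
$$y-y'=-sa+o,\qquad\|o\|\le2\rho'=2k^{-7/2}s.$$
Consider
$$\Gamma:=Q_y(w')-Q_y(w)+Q_{y'}(w)-Q_{y'}(w').$$
The random terms cancel when the two winning inequalities are added. Together with (3.7), this gives
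$$\Gamma\ge2\varepsilon\quad\text{and}\quad\Gamma\ge\|a\|^2-20/k.\tag{3.8}$$

On the other hand, distance functions are 1-Lipschitz and $\|y-y'\|\le5s$. Therefore
$$\Gamma\le2\langle u(y)-u(y'),a\rangle+\frac{4k}\rho\|y-y'\|\le2\langle u(y)-u(y'),a\rangle+20k^{-7/2}.$$
By (3.3),
$$\langle u(y)-u(y'),a\rangle\le\frac{\alpha^2t}s+\frac{\|y-y'\|^2}{st}+\frac{4\|o\|}s\le k^{-5/2}+2k^{-3/2}\|a\|^2+9k^{-7/2}.$$
Since $k$ is large, we obtain
$$\Gamma\le3k^{-5/2}+4k^{-3/2}\|a\|^2.$$
The second inequality in (3.8) now gives $\|a\|^2\le21/k$. Consequently $\Gamma\le87k^{-5/2}<2\varepsilon$, which contradicts the first.

These disjoint sets lie in $(r+t)B$. As translations preserve measure,
$$\sum_w\big|W_w^{\rho'}\big|\le(1+t/r)^n|E|\le e^{H'/4}|E|.\tag{3.9}$$

*Step 3: at each good point, some word wins with probability at least $\frac12e^{-H'/8}$.* Fix a good $y$. A word having a letter outside $I(y)$ has $S_y\ge2$, while some one-letter word has $S_y\le\Delta^2+\alpha\le1/2$. So we need only compare the words with all letters in $I(y)$. The probability that one of them has $\xi_w>\alpha\ell(w)$ is at most
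$$e^{2H-\lambda\alpha}+e^{k(2H-\lambda\alpha)}\le2e^{-H}.$$
Outside this event, $S_y$ agrees on these words with $\widetilde S(w):=Q_y(w)+\alpha\ell(w)-\xi_w$.

Condition on all the variables except $\xi_w$. There is a threshold $\theta$ such that $w$ minimizes $\widetilde S$ exactly when $\xi_w\ge\theta$, and does so with margin $\varepsilon$ exactly when $\xi_w\ge\theta+\varepsilon$. For every real $\theta$,
$$\mathbb P(\xi_w\ge\theta+\varepsilon)\ge e^{-\lambda\varepsilon}\,\mathbb P(\xi_w\ge\theta).$$
Summing over $w$ shows that the minimum of $\widetilde S$ has margin $\varepsilon$ with probability at least $e^{-\lambda\varepsilon}$. Finally, $\lambda\varepsilon=150Hk^{-1/2}\le H'/8$ and $2e^{-H}\le\frac12e^{-H'/8}$. This proves the claim.

*Step 4: repetition.* Perform $M:=\lceil e^{H'/2}\rceil$ independent trials. A good point has no winner in any of them with probability at most $\exp(-\frac12e^{3H'/8})\le e^{-H'/4}$. By Fubini's theorem, we can fix an outcome for which such points have measure at most $e^{-H'/4}|E|$.

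Take as the new atlas all pairs $(W_w,v_w)$ with $W_w\ne\emptyset$, from all $M$ trials. Its accuracy at scale $k^{-8}t$ follows from (3.6) and (3.2). Since $\rho'=k^3(k^{-8}t)$ and $Me^{H'/4}\le e^{H'}$, (3.9) gives the second condition in (3.4). The discarded measure is at most $(e^{-H}+e^{-H'/4})|E|\le2e^{-H'/4}|E|$. □

Both word lengths are needed in this argument. One-letter words keep the loss in (3.6) at $\alpha$. Words of length $k$ give (3.7), which allows a margin $\varepsilon$ much smaller than $\alpha$.

The next lemma passes from an atlas to actual gradients.

**Lemma 3.3.** *Suppose that there is an atlas of type $(t,\Delta,H)$ with domain $A$, where $\Delta\le1/50$, $\alpha\log_2(1/t)\le1/50$ and $|A|\ge|E|/2$. Then the set of $x\in(r+2t)B$ at which $\varphi$ is differentiable and*
$$\varphi\big(-\tfrac25\nabla\varphi(x)\big)\le\tfrac{39}{20}\tag{3.10}$$
*has measure at least $e^{-H}|E|/32$.*

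*Proof.* Let $G_i:=\{y\in A_i:\#I(y)\le4e^H\}$. By (3.5), $\sum_i|G_i|\ge|E|/4$. Define
$$Z_i:=\{x\in G_i^{2t}:\ \nabla\varphi(x)\text{ exists and }\langle\nabla\varphi(x),v_i\rangle\le-1/2\}.$$

For $y\in G_i$, (3.1) and (3.4) give $\varphi(y+tv_i)\le\varphi(y)-0.98t$ and $\|v_i\|\le1.1$. By the theorems of Rademacher and Fubini, for almost every $y\in G_i$,
$$\int_0^t\langle\nabla\varphi(y+\sigma v_i),v_i\rangle\,d\sigma\le-0.98t.$$
The integrand is at least $-1.1$. Hence $y+\sigma v_i\in Z_i$ for at least half of the values $\sigma\in[0,t]$. Integrating in $y$ gives $|Z_i|\ge|G_i|/2$.

Suppose that $x\in Z_i$, and choose $y\in G_i$ with $\|x-y\|<2t$. Every $i'$ with $x\in Z_{i'}$ belongs to $I(y)$, because $4t\le k^3t$. So no point lies in more than $4e^H$ of the sets $Z_i$, and $|\bigcup_iZ_i|\ge e^{-H}|E|/32$.

For the same $x$ and $y$, put $g:=\nabla\varphi(x)$ and $u:=u_1(y)$. By (3.2) and (3.4), $\|u-v_i\|\le1/25$. Thus $\langle g,u\rangle\le-2/5$, and $\|u+\frac25g\|^2\le\kappa^2-\frac4{25}\le0.85$. It follows that
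$$\varphi(-\tfrac25g)\le\varphi(y+u)+\|y\|+\|u+\tfrac25g\|\le1+2r+\sqrt{0.85}<\tfrac{39}{20}.\qquad\square$$

We now define the *randomized relaxation method*. Given $x_j$ with $\varphi(x_j)>0$, apply (1.2) with a new independent $\zeta$. The gradient in (1.2) exists almost surely. Let $x_{j+1}$ be the resulting point if its residual is smaller than $\varphi(x_j)$. Otherwise, or if $\varphi(x_j)=0$, let $x_{j+1}:=x_j$. The method does not use the value of $\kappa$.

For piecewise linear $f$ with values in $\mathbb R^m$, the gradient at an infeasible interior point $x$ of a piece $P_i$ is $T_i^*z/\|z\|$, where $z$ is the projection of $f(x)$ onto the dual cone of $K$.

**Theorem 3.1.** *There are absolute constants $\kappa_0>1$ and $c>0$ with the following property. Let $f:\mathbb R^n\to Y$ be 1-Lipschitz and satisfy (1.1) with $1<\kappa\le\kappa_0$, and let $\varphi(x_0)<\delta/2$. Then the randomized relaxation method satisfies*
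$$\mathbb E\,\varphi(x_j)\le(1-p)^j\varphi(x_0),\qquad p:=c\exp\big(-80\,n\,e^{-c/\sqrt{\kappa-1}}\big),$$
*and $(x_j)$ converges almost surely to a solution of* (CIE). *In particular, if also $n\ge2$ and $\kappa\le1+c^2/\ln^2n$, then $p\ge ce^{-80}$.*

*Proof.* Consider one step from a point $x$ with $0<\varphi(x)<\delta/2$. Replace $\varphi$ by $y\mapsto\varphi(x+\beta y)/\beta$, where $\beta=\varphi(x)/2$. By Lemma 2.1, the new function satisfies (2.1) with $\delta=3$, and it equals 2 at the origin. The step now samples the gradient uniformly in $\frac1{100}B$ and proposes $-\frac25$ times that gradient.

Let $k$ be the largest power of 2 with $k^{-2}\ge\sqrt{\kappa^2-1}$. If $\kappa_0$ is close enough to 1, then $k$ is as large as required above, and $k^{-2}\le7\sqrt{\kappa-1}$. Property (2.1) remains true when $\kappa$ is increased to $\sqrt{1+k^{-4}}$, so the preceding lemmas apply. Put
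$$t_i:=k^{-8(i+1)},\qquad H_i:=\max\{40,\ 40nk^{-i/4}\},\qquad J_1:=\Big\lfloor\frac{k^2}{6000\log_2k}\Big\rfloor.$$
Let $J$ be the least $i\le J_1$ with $H_i=40$, or $J:=J_1$ if there is none. Take $r:=\frac1{100}-2t_J$.

The ball $2B$ has a $\frac1{100}$-net with at most $401^n$ points, and $|E^{k^3t_0}|\le2^n|E|$. This gives an atlas of type $(t_0,\frac1{100},H_0)$ with domain $E$. Apply Lemma 3.2 successively with $H'=H_1,\dots,H_J$. Since $\sqrt{\Delta^2+\alpha}\le\Delta+50\alpha$ for $\Delta\ge\frac1{100}$, the accuracy never exceeds
$$\tfrac1{100}+58J\alpha\log_2k\le\tfrac1{50}.$$
The numbers $H_1,\dots,H_J$ are at least 40, and each of $H_1,\dots,H_{J-2}$ is at least twice its successor. So the total fraction of $E$ that is discarded is at most
$$2e^{-10}+2\sum_{i\ge0}e^{-10\cdot2^i}<\tfrac12.$$
Also $\alpha\log_2(1/t_J)=8(J+1)\alpha\log_2k\le\frac1{50}$. By Lemma 3.3, the sampled point satisfies (3.10) with probability at least
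$$\tfrac1{32}e^{-H_J}(1-200t_J)^n\ge\tfrac1{32}e^{-2H_J}.$$

For large $k$ we have $k^{-J_1/4}\le2^{-k^2/48000}\le e^{-c/\sqrt{\kappa-1}}$. Therefore
$$H_J\le40+40ne^{-c/\sqrt{\kappa-1}}.$$
The residual never increases, and (3.10) multiplies it by at most $39/40$. After decreasing $c$, we get $\mathbb E[\varphi(x_{j+1})\mid x_j]\le(1-p)\varphi(x_j)$, which gives the stated rate.

Finally, $\|x_{j+1}-x_j\|\le\varphi(x_j)/5$ and $\mathbb E\sum_j\varphi(x_j)<+\infty$. Hence $(x_j)$ converges almost surely to a zero of $\varphi$. □

## 4. Intractable Case

We show that the dependence on $n$ and $\kappa$ in Theorem 3.1 cannot be improved, apart from the constants. In this section $\alpha>0$ is a parameter smaller than a suitable absolute constant, and $\Lambda:=2\alpha^{-1}e^{2/\alpha}$. The first lemma turns one coordinate into another while keeping the norm of the gradient within $O(\alpha^2)$ of 1.

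**Lemma 4.1.** *There is a smooth function $G(p,q,z)$ on $\mathbb R^3$ such that*

*(i) $G=q$ if $\|(p,q,z)\|\le2$, $G=p$ if $\|(p,q,z)\|\ge\Lambda$, and $|G|\le\|(p,q)\|$ everywhere;*

*(ii) $\big|\|(G_p,G_q)\|-1\big|\le3\alpha^2$ and $|G_z|\le\alpha$.*

*Proof.* Choose a smooth $\theta$ equal to $\pi/2$ on $[0,2]$ and to 0 on $[2e^{2/\alpha},+\infty)$, such that $\omega(\rho):=\rho\theta'(\rho)$ satisfies $|\omega|\le\alpha$. For $v\in\mathbb R^2$, let $\Xi_z(v)$ be $v$ rotated through the angle $\theta(\rho)$, where
$$\rho^2=\alpha^2v_1^2+v_2^2+z^2.$$
Since $2\alpha|v_1v_2|\le\rho^2$, the Jacobian determinant of $\Xi_z$ is
$$J=1+\omega(1-\alpha^2)v_1v_2/\rho^2\in[\tfrac12,\tfrac32].$$
On each circle about the origin, $\Xi_z$ has degree one and angular derivative $J$. Hence it is a diffeomorphism of the plane.

Let $G(p,q,z)$ be the first coordinate of $\Xi_z^{-1}(p,q)$. Then (i) is immediate. Implicit differentiation shows that $(G_p,G_q)$ is a rotation of
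$$\Big(1+\frac{\omega\alpha^2v_1v_2}{J\rho^2},\ \frac{\omega v_2^2}{J\rho^2}\Big),$$
and that $G_z=\omega v_2z/(J\rho^2)$. The first displayed coordinate is within $\alpha^2$ of 1, and the second has modulus at most $2\alpha$. This gives (ii). □

Fix $N\in\mathbb N$ and put
$$\gamma:=\frac{\alpha^3}{32\Lambda},\qquad\lambda:=\frac\alpha{128\Lambda},\qquad s:=\frac{\lambda\gamma}6,\qquad\ell_j:=\lambda^j,\qquad\tau_j:=\gamma\ell_j.$$
Note that $s\ge e^{-C/\alpha}$. Define independent random functions
$$\psi_0(y):=\langle u,y\rangle,\qquad\psi_j(y):=\frac{\sqrt2\,\ell_j}n\sum_{i=1}^n\sin\Big(\frac{\sqrt n\,y_i}{\ell_j}+\vartheta_{ji}\Big)\quad(1\le j\le N),$$
where $u$ is uniform on $\{\pm n^{-1/2}\}^n$ and the $\vartheta_{ji}$ are independent and uniform on $[0,2\pi]$. Let $D_0:=|\psi_0|$ and, for $j\geq1$,
$$D_j(y):=\big\|\big(\psi_j/\ell_j,\ \|\nabla\psi_j\|^2-1,\ \langle\nabla\psi_j,\nabla\psi_{j-1}\rangle,\ \langle\nabla\psi_j,y\rangle\big)\big\|.$$
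Since $\|\nabla\psi_j\|\le\sqrt2$ and $\|\nabla^2\psi_j\|\le\sqrt2/\ell_j$, the function $D_j$ is $(8/\ell_j)$-Lipschitz on $2B$.

Take a $C^1$ function $\chi$ that vanishes on $[0,2s]$ and satisfies $0\le\chi'\le1$ and $\chi(t)\ge t-3s$. Starting from $z_{-1}:=0$ and $g_0:=\psi_0$, define
$$z_j:=\tfrac12z_{j-1}+\tfrac\alpha{16}\ell_j\chi(D_j),\qquad g_j:=\tau_j\,G\big((g_{j-1},\psi_j,z_j)/\tau_j\big),\qquad g:=g_N.\tag{4.1}$$
These functions are $C^1$, and $\|\nabla z_j\|\le\alpha$ on $2B$.

Let $g^{(j)}$ be the function obtained by starting (4.1) at index $j$ with $g_j=\psi_j$ and $z_j=0$. It depends only on $\psi_j,\dots,\psi_N$. Call $y$ *$j$-typical* if $D_i(y)\le s$ for all $i\le j$. This property depends only on $\psi_0,\dots,\psi_j$.

**Lemma 4.2.** *Let $y\in B$.*

*(i) For every realization, $\|\nabla g(y)\|=1+O(\alpha^2)$ and $g(y)-\langle y,\nabla g(y)\rangle=O(\alpha^2)$.*

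*(ii) The point $y$ fails to be $j$-typical with probability at most $8(j+1)e^{-ns^2/32}$.*

*(iii) If $y$ is $j$-typical, then $|g(y)|\le\alpha^2/10$, and $g=g^{(j)}$ on $y+\frac18s\ell_NB$.*

*Proof.* (i) Call $j\ge1$ *active* if $\|(g_{j-1},\psi_j,z_j)(y)\|\le\Lambda\tau_j$. If no index is active, then $g=\psi_0$ near $y$, and (i) is clear. Otherwise let $j$ be the largest active index, so that $g=g_j$ near $y$.

For $i\le j$ we have $z_i(y)\le2^{j-i}\Lambda\tau_j$. Hence
$$D_i(y)\le3s+\tfrac12(2\lambda)^{j-i}\alpha^2\le\alpha^2.\tag{4.2}$$
For $1\le i<j$, it follows that, at $y$,
$$|\psi_{i-1}|\le\frac{\ell_i}\lambda(3s+2\lambda^2\alpha^2)=\tau_i,\qquad|\psi_i|\le\ell_i(3s+\lambda\alpha^2)\le\tau_i,\qquad z_i\le2\lambda\Lambda\tau_i\le\tau_i.$$
Since $\sqrt3<2$, induction and Lemma 4.1(i) show that $g_i=\psi_i$ near $y$ for all $i<j$. Therefore
$$\nabla g(y)=G_p\nabla\psi_{j-1}+G_q\nabla\psi_j+G_z\nabla z_j.$$
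The last term has norm at most $\alpha^2$. By (4.2), the vectors $\nabla\psi_{j-1}$ and $\nabla\psi_j$ are orthonormal up to errors $\alpha^2$, and their inner products with $y$ have modulus at most $\alpha^2$. Also $|g(y)|\le\Lambda\tau_j\le\alpha^2$. Now (i) follows from Lemma 4.1(ii).

(ii) For $i\geq1$, condition on $\psi_{i-1}$. Each of the four entries defining $D_i(y)$ is a sum of independent centered variables whose squared bounds add up to at most $4/n$. The same is true of $\psi_0(y)$. Hoeffding's inequality gives $\mathbb P(D_i(y)>s)\le8e^{-ns^2/32}$ for every $i\ge0$.

(iii) By Lemma 4.1(i), $|g_i|\le\max\{|g_{i-1}|,\Lambda\tau_i\}$. So $|g(y)|\le\max\{s,\Lambda\gamma\}\le\alpha^2/10$. On the stated ball, $D_i\le2s$ for $i\le j$. There $z_i=0$ and $|\psi_{i-1}|,|\psi_i|\le\tau_i$ for $1\le i\le j$. By induction, $g_j=\psi_j$ and $z_j=0$ on that ball. □

**Theorem 4.1.** *Let $1<\kappa\le2$ and $m\le n$, and let $K\ne\mathbb R^m$ be a closed convex cone in $\mathbb R^m$. Then*
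$$\mathsf R(n,K,\kappa)\ge\tfrac14\exp\big((n-m+1)\,e^{-C/\sqrt{\kappa-1}}\big)-3.$$

*Proof.* We first construct scalar functions on $\mathbb R^n$. For $(x,\sigma)\in\mathbb R^{n+1}\setminus\{0\}$, put
$$\Phi(x,\sigma):=\|(x,\sigma)\|\Big(\alpha^2+g\big(x/\|(x,\sigma)\|\big)\Big).$$
Write $w(x):=\sqrt{1+\|x\|^2}$ and $y(x):=x/w(x)\in B$. With $y=y(x)$,
$$\nabla_x\Phi(x,1)=\nabla g(y)+\big(\alpha^2+g(y)-\langle y,\nabla g(y)\rangle\big)y.$$
By Lemma 4.2(i), this vector has norm $1+O(\alpha^2)$.

Give the boundary of $[-1,1]^{n+1}$ a fine Freudenthal triangulation. Let $\widehat\Phi$ be linear on the cone over each simplex and equal to $\Phi$ at the vertices. As the mesh tends to zero, $\widehat\Phi$ and its derivatives tangent to the facets converge uniformly on that boundary to those of $\Phi$, because the simplices have finitely many shapes. By homogeneity, the radial derivatives converge too. The convergence is uniform in the random parameters, which range over a compact set.

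Thus we can fix one mesh for which the piecewise linear function $F:=\widehat\Phi(\cdot,1)$ has the following properties:

* $F-\Phi(\cdot,1)$ is $\alpha^2$-Lipschitz and has modulus at most $\alpha^2w/10$;
* the germ of $F$ at $x$ is determined by the values of $g$ on $y(x)+\frac18s\ell_NB$.

Then $F$ is $(1+C\alpha^2)$-Lipschitz, and both $F$ and $-F$ descend at rate $1-C\alpha^2$. Take $\alpha=c\sqrt{\kappa-1}$ with $c$ small. By Lemma 2.2, $\bar F:=F/(1+C\alpha^2)$ is 1-Lipschitz and
$$d(x,\bar F^{-1}(b))\le\kappa|\bar F(x)-b|\quad\forall x\in\mathbb R^n,\ b\in\mathbb R.\tag{4.3}$$

Consider a deterministic algorithm that makes $N-2$ queries to $F$. Add the origin as a first query and the output as a last query. In an auxiliary run, answer the $q$th query with the interpolant built from $g^{(N-q+1)}$ in place of $g$. The $q$th point $x_q$ of this run depends only on $\psi_{N-q+2},\dots,\psi_N$. It is therefore independent of $\psi_0,\dots,\psi_{N-q+1}$.

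By Lemma 4.2(ii), outside an event of probability $8N(N+1)e^{-ns^2/32}$, each $y(x_q)$ is $(N-q+1)$-typical. In that case Lemma 4.2(iii) and induction on $q$ show that the auxiliary run is the true run. Moreover,
$$0.8\,\alpha^2w(x_q)\le F(x_q)\le1.2\,\alpha^2w(x_q)\quad(1\le q\le N).$$
So the output satisfies $F(x_N)>F(0)/2>0$. By averaging, the same probability bound holds for randomized algorithms. An algorithm that avoids this outcome with probability at least $2/3$ must therefore have
$$N-2\ge\tfrac14e^{ns^2/64}-3.\tag{4.4}$$

For the given $m$ and $K$, carry out this construction in dimension $n-m+1$. Choose a unit vector $e$ in the dual cone of $K$, identify $\mathbb R^n$ with $\mathbb R^{n-m+1}\times e^\perp$, and set
$$f(x,x'):=\bar F(x)e+x'.$$
This map is piecewise linear and 1-Lipschitz. By (4.3), $d(\cdot,f^{-1}(b))\le\kappa\|f(\cdot)-b\|$ for every $b\in\mathbb R^m$. Applying this to all points of $b-K$ shows that $f\in\mathscr P(n,K,\kappa)$.

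A query to $f$ can be answered with one query to $F$. Furthermore, $\varphi(x,x')\ge\bar F(x)$ and $\varphi(0)\le|\bar F(0)|$. Hence the outcome above does not halve the residual. The theorem follows from (4.4) and $s\ge e^{-C/\alpha}$. □

**Corollary 4.1.** *Let $1<\kappa\le2$ and $m\le n/2$, and let $K\ne\mathbb R^m$ be a closed convex cone in $\mathbb R^m$. Then*
$$\tfrac14\exp\big(\tfrac n2e^{-C/\sqrt{\kappa-1}}\big)-3\ \le\ \mathsf R(n,K,\kappa)\ \le\ C\exp\big(Cne^{-c/\sqrt{\kappa-1}}\big).$$
*In particular, $\mathsf R(n,K,\kappa)$ is bounded by an absolute constant if $\kappa\le1+c^2/\ln^2n$. It is at least $\frac14e^{\sqrt n/2}-3$ if $\kappa\ge1+4C^2/\ln^2n$.*

*Proof.* The lower bound is Theorem 4.1. For $\kappa\le\kappa_0$, Theorem 3.1 and Markov's inequality show that $\lceil(\ln6)/p\rceil$ steps halve the residual with probability at least $2/3$. Each step needs two queries. For $\kappa_0<\kappa\le2$, the number $e^{-c/\sqrt{\kappa-1}}$ is bounded below by an absolute constant, and Proposition 2.1 applies. □

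## 5. Deterministic Case

The random displacement in (1.2) cannot be removed. Without randomization, the covering algorithm of Proposition 2.1 is optimal up to a polynomial factor.

**Theorem 5.1.** *For all $n\ge2$ and $\kappa>1$,*
$$\kappa^{n-1}\le\mathsf D(n,\mathbb R_+,\kappa)\le Cn^{7/2}\kappa^n.$$

*Proof.* Only the lower bound remains to be proved. Suppose that an algorithm makes $q<\kappa^{n-1}$ queries. Choose $\beta\in(1,\kappa)$ with $q+1<2\beta^{n-1}$, and fix a unit vector $e$. Answer a query at any point $\bar x$ with the germ of $x\mapsto1+\langle e,x-\bar x\rangle/\beta$. Let $x_1,\dots,x_N$ be the distinct points among the origin, the queries and the output. Then $N\le q+2$.

Put $\eta:=\sqrt{1-\beta^{-2}}$. For a unit vector $v$, the cap $\{u:\|u\|=1,\ \langle u,v\rangle\ge\eta\}$ has normalized measure at most $\frac12\beta^{1-n}$. Indeed, its convex hull lies in a half-ball of radius $1/\beta$ with the same flat face. Hence, for each $i$, there is a unit vector $u_i$ with
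$$\langle u_i,x_j-x_i\rangle<\eta\|x_j-x_i\|\quad\forall j\ne i.\tag{5.1}$$

Let $v_{ij}\in u_i^\perp$ be a unit vector in the direction of the projection of $x_j-x_i$ onto $u_i^\perp$; choose it arbitrarily if that projection vanishes. For $r>0$, define
$$h_i(x):=-\langle u_i,x-x_i\rangle+\sqrt{\beta^2-1}\,\max\Big\{0,\ \max_{j\ne i}\langle v_{ij},x-x_i\rangle-r\Big\}.$$
This function is piecewise linear and $\beta$-Lipschitz. It descends at rate 1 and is affine on $x_i+rB$. By (5.1), we can take $r$ smaller than all distances between the points and such that $h_i(x_j)>0$ whenever $j\ne i$.

We next change $h_i$ inside $x_i+\frac r2B$. Fix $\varepsilon>0$ with $1+\varepsilon\le\beta\le(1-\varepsilon)\kappa$. Take a smooth curve $\nu(\rho)$ of unit vectors that equals $e$ for small $\rho$, equals $-u_i$ for $\rho\ge r/4$, and satisfies $\|\rho\nu'(\rho)\|\le\varepsilon/2$. Such a curve exists because $\int_0^{r/4}d\rho/\rho=+\infty$. The gradient of
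$$x\mapsto\langle\nu(\|x-x_i\|),x-x_i\rangle$$
has norm within $\varepsilon/2$ of 1. Use the interpolant of this function on a sufficiently fine Freudenthal triangulation to replace $h_i$ on $x_i+\frac r2B$. The new $h_i$ is piecewise linear and $\beta$-Lipschitz, descends at rate $1-\varepsilon$, and equals $\langle e,x-x_i\rangle$ near $x_i$.

Let $f:=1+\beta^{-1}\min_ih_i$. It is 1-Lipschitz and descends at rate $1/\kappa$, so $f\in\mathscr P(n,\mathbb R_+,\kappa)$ by Lemma 2.2. Near $x_i$, the minimum is attained by $h_i$. Thus $f$ is consistent with all the answers given. Both the origin and the output have residual 1, and the algorithm fails. □

**Remark 5.1.** The constants $c$ and $\kappa_0-1$ produced by our proof are very small, so Corollary 4.1 determines the order of the threshold but not its leading constant. The lower bounds count local queries and use maps with very many small pieces. They do not concern algorithms that receive a short explicit description of $f$. Theorem 4.1 gives no information when $n-m$ is bounded, whereas Theorem 3.1 places no restriction on the range space.
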